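\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\Ph}{\widehat{\mathcal{P}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Proposition}{Proposition}

\begin{document}
\title{A two-line proof of the Lazy SPCA equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazy stochastic principal component analysis (Lazy SPCA) omits the orthonormalization step of stochastic PCA. Wojnowicz, Nguyen, Li and Zhao proved that this changes neither the approximate principal subspace nor the distances between reduced samples. We prove their theorem in two displayed lines, using only the definition of the singular value decomposition and the Cauchy--Schwarz inequality. The first line identifies the subspace. The second writes each reduced distance as a maximum over the unit ball of that subspace. The proof needs no projector, orthogonal complement, dimension count or case distinction, and it also covers sketches with linearly dependent columns.
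\end{abstract}

\section{Stochastic Dimensionality Reduction}

Let the rows of $X \in \R^{m \times n}$ be $m$ samples with $n$ features. The methods below use a random sketch of $X$ to select a small subspace of $\R^n$, and then describe each sample by its coordinates along that subspace. Table~\ref{symbols} collects the notation. All arithmetic is exact.

\subsection{Random Projection (RP)}

A random projection forms the sketch $U = X\Omega$, where $\Omega \in \R^{n \times l}$ is random. Its column space $\Ih = \im(U)$ stands in for $\im(X)$. Our argument is deterministic, so it applies to every draw of $\Omega$ from every distribution.

\subsection{Stochastic Principal Component Analysis (SPCA)}

SPCA~\cite{hmt} computes a matrix $Q$ whose columns are an orthonormal basis of $\Ih$. It returns the matrix $V^s$ of right singular vectors of $Q^TX$, and it reduces a sample $x$ to $\pi^s x = (V^s)^T x$.

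It is well known that the orthonormalizations inside a subspace iteration control round-off and leave the exact subspaces unchanged~\cite{hmt}. Voronin and Martinsson accordingly allow some of them to be skipped~\cite[Sec.~3.2]{vm}. Mineiro and Karampatziakis orthonormalize $X^TX\Omega$ without first orthonormalizing $X\Omega$~\cite[Alg.~1]{mk}.

\begin{table}[t]
\caption{Notation}
\label{symbols}
\centering
\begin{tabular}{ll}
\toprule
$U$, $u_i$ & The $m \times l$ sketch and its columns\\
$\Ih$ & $\im(U) \subseteq \R^m$\\
$Q$ & Orthonormal basis matrix for $\Ih$\\
$B$ & Any matrix with $\im(B) = \Ih$\\
$\Ph$ & $X^T(\Ih) = \langle X^Tu_1, \dots, X^Tu_l \rangle \subseteq \R^n$\\
$\pi^s$, $\pi^\ell$ & Reduction maps of SPCA and Lazy SPCA\\
$\langle \cdot \rangle$, $\|\cdot\|$ & Span; Euclidean or spectral norm\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Lazy SPCA and the equivalence theorem}

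Lazy SPCA~\cite{lazy} never computes $Q$. It returns the matrix $V^\ell$ of right singular vectors of $U^TX$ and sets $\pi^\ell x = (V^\ell)^T x$. The main theorem of~\cite{lazy}, stated there as Propositions 2 and 3, assumes that $u_1, \dots, u_l$ are linearly independent vectors in $\im(X)$. It has two conclusions.
\begin{enumerate}
\item The columns of $V^s$ and of $V^\ell$ are two orthonormal bases of $\Ph = \langle X^Tu_1, \dots, X^Tu_l \rangle$.
\item For all $x, y \in \R^n$,
\[ \|\pi^s x - \pi^s y\| = \|\pi^\ell x - \pi^\ell y\| \leq \|x - y\|. \]
\end{enumerate}

The original proof obtains the first conclusion by locating the singular vectors one at a time and counting dimensions, once for each method. It obtains the second through a lemma on norms, a corollary on distances, and two cases according to whether $x - y \in \Ph$. We know of no other published proof of this theorem. The closest later argument is that of Feng et al.~\cite[Lemmas 2 and 3]{feng}, who justify other shortcuts in randomized PCA by the uniqueness of the orthogonal projector onto a subspace. Their idea could be adapted to the second conclusion. One would identify $VV^T$ as the projector onto $\Ph$, invoke uniqueness, check that $\|V^Tv\| = \|VV^Tv\|$, and get the inequality from Pythagoras' theorem.

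We prove each conclusion in one line (Propositions~\ref{subspace} and~\ref{distance}). The ingredients are classical. The first line is the invariance of subspaces recalled above. The second is the self-duality of the Euclidean norm, which replaces all four steps of the projector argument. Our contribution is to show that these two facts suffice.

Neither line places any condition on $U$. Thus the proof includes the linearly dependent case, which a footnote of~\cite{lazy} announces without proof. That case occurs whenever $\rank(X) < l$, and also whenever a sparse $\Omega$ has a zero column.

\section{THEORY}

\subsection{Overview}

From now on, $X \in \R^{m \times n}$ and $U \in \R^{m \times l}$ are arbitrary. The argument runs as follows.
\begin{enumerate}
\item Both methods take the right singular vectors $V$ of $B^TX$ for some $B$ with $\im(B) = \Ih$. We therefore treat a general $B$.
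\item Transposing the singular value decomposition (SVD) shows that $\im(V) = \Ph$ (Proposition~\ref{subspace}).
\item Hence $V$ carries the unit ball onto the unit ball of $\Ph$. That ball determines every reduced distance (Proposition~\ref{distance}).
\end{enumerate}
The last step uses the Cauchy--Schwarz inequality in the form
\begin{equation} \label{cs}
\|z\| = \max_{\|a\| \leq 1} a^Tz,
\end{equation}
where, for $z \neq 0$, the only maximizer is $a = z/\|z\|$.

We number our propositions to match~\cite{lazy}, and so begin with its companion result on matrix approximation. The proof of the main theorem is contained in Section~\ref{main} and does not use this result.

\subsection{Lazy approximate matrix decompositions (Lazy AMD)}

Let $U' \in \R^{m \times l}$ satisfy
\begin{equation} \label{pinv}
\im(U') \subseteq \Ih, \qquad U^TU'U^T = U^T.
\end{equation}
The Moore--Penrose inverse of $U^T$ always qualifies. So does the matrix $U'$ of~\cite{lazy}, which is defined for independent $u_i$ by $\im(U') \subseteq \Ih$ and $U^TU' = I_l$.

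\begin{Proposition} \label{amd} \emph{(Same approximation)}
$U'U^TX = QQ^TX$.
\end{Proposition}

\begin{proof}
Write $Q = UC$. Since $QQ^T$ fixes every vector of $\Ih$,
\begin{align*}
U'U^T = QQ^TU'U^T &= QC^TU^TU'U^T \\
&= QC^TU^T = QQ^T. \qedhere
\end{align*}
\end{proof}

Every error bound for $QQ^TX$, such as~\cite[Thm.~1.1]{hmt}, therefore holds for $U'U^TX$ under the same hypotheses.

\subsection{Lazy SPCA} \label{main}

\subsubsection{One procedure for both methods}

Let $B$ be any matrix with $\im(B) = \Ih$, and take any compact SVD
\begin{equation} \label{svd}
B^TX = W \Sigma V^T.
\end{equation}
This means that $W^TW = V^TV = I_r$ and that $\Sigma$ is an $r \times r$ diagonal matrix with positive diagonal, where $r = \rank(B^TX)$.\footnote{If $r = 0$, the factors are empty and $\R^r = \{0\}$. The statements and proofs remain valid.} SPCA is the case $B = Q$, $V = V^s$. Lazy SPCA is the case $B = U$, $V = V^\ell$.

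\subsubsection{The common subspace $\Ph$}

The first line of the proof shows that the span of $V$ does not depend on $B$.

\begin{Proposition} \label{subspace} \emph{(Same subspace)}
The columns of $V$ are an orthonormal basis of $\Ph$. In particular, this holds for both $V^s$ and $V^\ell$.
\end{Proposition}

\begin{proof}
The columns are orthonormal by definition. The matrix $\Sigma W^T$ maps onto $\R^r$, as it has the right inverse $W\Sigma^{-1}$. So the transpose of (\ref{svd}) gives
\[ \im(V) = \im(V \Sigma W^T) = \im(X^TB) = X^T(\Ih) = \Ph. \qedhere \]
\end{proof}

\subsubsection{The common pairwise distances}

The second line expresses a reduced distance in terms of $\Ph$ alone.

\begin{Proposition} \label{distance} \emph{(Same distances)}
For all $x, y \in \R^n$,
\[ \|\pi^s x - \pi^s y\| = \|\pi^\ell x - \pi^\ell y\| \leq \|x - y\|. \]
\end{Proposition}

\begin{proof}
Put $v = x - y$. The map $a \mapsto Va$ preserves norms and has image $\Ph$, so by (\ref{cs}),
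\begin{equation} \label{ball}
\|V^Tv\| = \max_{\|a\| \leq 1} (Va)^Tv = \max_{p \in \Ph,\, \|p\| \leq 1} p^Tv \leq \|v\|.
\end{equation}
The last maximum is the same for $V^s$ and $V^\ell$.
\end{proof}

This proves the main theorem. Line (\ref{ball}) also shows which distances are preserved. For $v \neq 0$, equality holds exactly when $p = v/\|v\|$ is admissible, that is, when $x - y \in \Ph$.

\subsubsection{The output dimension}

In~\cite{lazy}, both maps are written with target $\R^l$. We check that our convention agrees. If $u = Xw$ and $X^Tu = 0$, then $\|u\|^2 = w^TX^Tu = 0$. So $X^T$ is injective on $\im(X)$. Whenever $\Ih \subseteq \im(X)$, as it is for $U = X\Omega$, Proposition~\ref{subspace} therefore gives
\[ r = \dim \Ph = \dim \Ih = \rank(U). \]
Under the hypotheses of~\cite{lazy} this equals $l$, so (\ref{svd}) is exactly the decomposition used there.

\section{ALGORITHMS}

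Because $B$ is arbitrary, the same proof covers the streaming implementations in~\cite{lazy}. These split $X$ into row blocks $X_j$ and accumulate $\sum_j (X_j\Omega)^TX_j = U^TX$. The lazy version decomposes this sum, which is the case $B = U$. The other version first multiplies it on the left by $(R^{-1})^T$ for an invertible matrix $R$, which is the case $B = UR^{-1}$.

The pseudocode in~\cite{lazy} also permits keeping only the leading $k < l$ singular vectors. The equivalence cannot be extended to that setting. Take $l = 2$, $k = 1$, $X = \diag(2,1)$ and $\Omega = \diag(1,8)$. Then $U = \diag(2,8)$, we may take $Q = I_2$, and
\[ Q^TX = \diag(2,1), \qquad U^TX = \diag(4,8). \]
SPCA keeps the first coordinate and Lazy SPCA keeps the second. The samples $(2,0)$ and $(0,1)$ end up at distance $2$ under the former and at distance $1$ under the latter. This does not conflict with the propositions of~\cite{lazy}, which retain all $l$ vectors, or with its experiments, which set $k = l$.

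\section{Conclusion}

The equivalence of SPCA and Lazy SPCA follows from two observations. The right singular vectors of $B^TX$ span $X^T(\im B)$, and the unit ball of that space determines all reduced distances. Together they give the full theorem of~\cite{lazy} for every sketch, whatever its rank.

\end{document}
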